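# Hierarchical Clustering with a Guarantee for Every Point, and an $O(\sqrt{\log n})$-Approximation for Treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta's cost of a hierarchical clustering is a sum over the data points, in which each point pays for the splits made above it. Algorithms based on spreading metrics approximate this sum within $O(\sqrt{\log n})$. We obtain the same factor for every point separately: given individual budgets that some hierarchy meets, we find in polynomial time a hierarchy that exceeds no budget by more than a factor $O(\sqrt{\log n})$. We also find one hierarchy that is $O(\sqrt{\log n})$-approximate for all symmetric norms of the payments at once. The reduction to balanced separators loses only a constant and applies to hypergraphs. It gives an $O(\sqrt{\log n})$-approximation for weighted treedepth, where the classical bound is $O(\log^{3/2}n)$, and an $O(\sqrt{\log k})$-approximation for the treedepth of unweighted graphs of treewidth $k$. The factor becomes constant on weighted trees, on graphs excluding a fixed minor, and on all graphs in time $2^{O(k)}n^{O(1)}$. The main ingredient is a family of valid inequalities which say that many points must pay for the same edges whenever a mass distribution is expensive to split.

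## 1 Introduction

A hierarchical clustering splits a data set repeatedly until every point is alone. Dasgupta [10] proposed to charge each split the total similarity that it cuts, multiplied by the size of the cluster being split. Equivalently, every point pays for each split of a cluster that contains it. We call the total payment of a point its *depth*, so that Dasgupta's cost is the sum of the depths. Roy and Pokutta [21] approximated this sum within $O(\log n)$ by rounding spreading metrics. Charikar and Chatziafratis [6] obtained $O(\sqrt{\log n})$.

A small sum can hide points of very large depth. The maximum depth is a much older objective. It is the weighted edge ranking number, and the worst-case cost of locating a hidden point by edge queries. Its vertex version is *treedepth*, or minimum elimination tree height, a basic parameter in sparse matrix factorization and structural graph theory.

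Recursive partitioning behaves very differently on the two objectives. With an $\alpha$-approximate cut routine it gives $O(\alpha)$ for the sum. For the maximum it gives only $O(\alpha\log n)$, because each level of the recursion is compared separately with the whole optimum. In this work we remove the factor $\log n$, for the maximum and for every other symmetric norm.

### 1.1 Related Work

For the sum of the depths, the $O(\alpha)$ analysis of recursive partitioning is due to [6] and to Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu [8]. No constant factor is possible under the Small Set Expansion hypothesis [6, 21]. Szyfelbein and Dereniowski [22] recently studied hierarchical clustering with other stopping rules. Høgemo et al. [17] observed that Dasgupta's cost, edge ranking and treedepth belong to one family, obtained by cutting edges or vertices and taking a sum or a maximum.

For the maximum, the best previous bounds known to us are as follows.

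* **General graphs.** Bodlaender, Gilbert, Hafsteinsson and Kloks [4] approximate treedepth by recursive separation. With the separators of Feige, Hajiaghayi and Lee [13], the ratio is $O(\log^{3/2}n)$ in general and $O(\log n)$ on graphs excluding a fixed minor.
* **Treewidth $k$.** Czerwiński, Nadara and Pilipczuk [9] obtain the ratio $O(k\log^{3/2}k)$ in polynomial time, improving on Kawarabayashi and Rossman [18].
* **Treedepth $d$.** Exact algorithms take time $2^{O(d^2)}n$ [19]. We know of no earlier constant-factor approximation in time $2^{O(d)}n^{O(1)}$.
* **Weighted trees.** The problem is NP-hard [11]. The ratio was lowered from $O(\log n)$ [11] to $O(\log n/\log\log n)$ [7], and then to $O(\sqrt{\log n})$ by Dereniowski, Kosowski, Uznański and Zou [12].

Bansal, Katzelnick and Schwartz [1] addressed the same loss for cutwidth and pathwidth, obtaining $\log^{1+o(1)}n$ by different methods.

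Three devices below are borrowed. Letting a rounding procedure act as a separation oracle is the round-or-cut method of Carr, Fleischer, Leung and Phillips [5]. Following the heavy side of every cheap separation is the idea behind tangles [20]. Combining solutions with doubling budgets is standard for latency and all-norm objectives [3, 14, 15].

### 1.2 Contribution

Our main result, Theorem 4.4, turns any $\alpha$-approximation for balanced separators into an $O(\alpha)$-approximation for every coordinate of the depth vector. Theorem 5.3 deduces that a single hierarchy is $O(\alpha)$-approximate for all symmetric norms. The consequences for treedepth are proved in Theorem 6.2.

| Setting | Previous ratio | New ratio |
|---|---|---|
| General graphs, with weights | $O(\log^{3/2}n)$ | $O(\sqrt{\log n})$ |
| Treewidth $k$, unweighted | $O(k\log^{3/2}k)$ | $O(\sqrt{\log k})$ |
| Fixed excluded minor, with weights | $O(\log n)$ | $O(1)$ |
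| Weighted trees | $O(\sqrt{\log n})$ | $O(1)$ |
| Treedepth $d$, parameterized time | exact in time $2^{O(d^2)}n$ | $O(1)$ in time $2^{O(d)}n^{O(1)}$ |

There is also a combinatorial consequence. Any random hierarchy can be replaced by a fixed one in which every point has at most a constant times its expected depth (Corollary 4.3).

The rounding maintains, for each current cluster, a measure on the edges of total mass about $s$. Every point of the cluster pays fractionally for a constant share of this one measure. If the measure can be broken up at cost $O(\alpha s)$, then each point sees edges that it pays for leave its cluster, and we charge the cost to those edges. If it cannot be broken up, our inequalities supply a new shared measure of twice the mass. Costs therefore grow geometrically between two charges, and the number of levels of the hierarchy never enters the analysis.

## 2 Preliminaries

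An instance consists of a set $V$ of $n$ points, a family $E$ of $N$ *hyperedges*, and weights $\kappa:E\to\mathbb Z_{>0}$ written in binary. Each hyperedge is a subset of $V$ with at least two points. A rational pairwise similarity function gives such an instance, with $N\le n^2$, after we discard the pairs of similarity zero and clear denominators. For a function $g$ on hyperedges, we write $g(A)=\sum_{e\in A}g(e)$.

A *hierarchical clustering*, or *hierarchy*, is a rooted tree $T$ with leaf set $V$. We identify each node with its set of leaves and call it a *cluster*. The smallest cluster containing $e$ is denoted $\operatorname{lca}(e)$.

**Definition 2.1.** The *depth* of a point $u$ in $T$ is
$$D_T(u)=\sum_{e\,:\,u\in\operatorname{lca}(e)}\kappa(e).$$

Summing over the points gives $\|D_T\|_1=\sum_e\kappa(e)\,|\operatorname{lca}(e)|$, which is Dasgupta's cost.

We will build hierarchies by deleting hyperedges. The *intersection graph* has vertex set $E$, with two hyperedges adjacent when they share a point. The *components* of a subset of $E$ are taken in this graph. A *piece* is a nonempty connected set $A\subseteq E$, and $V(A)$ is the union of its members. Distinct components of a set have disjoint point sets.

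**Definition 2.2.** A *deletion process* starts with $E$ and repeats the following until nothing remains. It chooses a component $A$ of the remaining hyperedges and deletes a set $F\subseteq A$. Every point of $V(A)$ then *pays* $\kappa(F)$.

**Lemma 2.3.**

1. From a deletion process one can construct, in polynomial time, a hierarchy in which the depth of each point is at most its total payment.
2. Let $C$ be a cluster of a hierarchy $T$. Suppose that every hyperedge whose lca strictly contains $C$ has been deleted. Then each remaining hyperedge with lca $C$ lies in a component $A$ with $V(A)\subseteq C$. In particular, if the hyperedges are deleted one at a time in top-down order of their lca, each point $u$ pays at most $D_T(u)$.

*Proof.* The sets $V(A)$ that occur in the process, together with $V$ and the singletons, form a laminar family and hence a hierarchy. If $e$ is deleted from $A$, then $\operatorname{lca}(e)\subseteq V(A)$, so every point of $\operatorname{lca}(e)$ has paid for $e$. This proves the first part.

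A hyperedge meeting both $C$ and $V\setminus C$ has an lca strictly containing $C$. In the second part no such hyperedge remains, and the claim follows. ∎

**Definition 2.4.** A *mass* on a piece $A$ is a function $m:A\to\mathbb Z_{\ge0}$ with $0<m(A)\le 2N$. A set $F\subseteq A$ is *$\beta$-balanced* if every component of $A\setminus F$ has mass at most $\beta\,m(A)$. Put
$$\operatorname{sep}(A,m)=\min\{\kappa(F): F\subseteq A\text{ is }\tfrac12\text{-balanced}\}.$$
An *$\alpha$-separator routine* takes $(A,m)$ and returns a $\beta$-balanced set of weight at most $\alpha\operatorname{sep}(A,m)$. Here $\alpha\ge1$, and $\beta\in[\frac23,1)$ is an absolute constant.

The set $A$ is balanced and the empty set is not. Hence $1\le\operatorname{sep}(A,m)\le\kappa(E)$.

By a *host graph* of the instance we mean either its intersection graph or the bipartite incidence graph between $V$ and $E$. The following lemma collects known separator algorithms. Appendix A derives it in this form.

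**Lemma 2.5.** There are $\alpha$-separator routines with the following guarantees.

1. $\alpha=O(\sqrt{\log N})$, in polynomial time.
2. $\alpha=O_h(1)$, in polynomial time, if a host graph has no $K_h$ minor.
3. $\alpha=1$, in $2^{O(k)}$ times polynomial time, if a host graph has treewidth $k$.
4. $\alpha=O(\sqrt{\log(k+2)})$, in polynomial time, if $\kappa\equiv1$ and the intersection graph has treewidth $k$.

Some of these routines are randomized. We repeat them so that all calls succeed with high probability. The rest of our algorithm is deterministic.

## 3 Separators and Hierarchical Clusterings

We encode a hierarchy $T$ by the vector $x^T\in\{0,1\}^{V\times E}$, where $x^T_{u,e}=1$ exactly when $u\in\operatorname{lca}(e)$. For any $x\in[0,1]^{V\times E}$, define the *fractional depth*
$$d_x(u)=\sum_{e\in E}\kappa(e)\,x_{u,e}.$$
Thus $d_{x^T}=D_T$.

Suppose that $\operatorname{sep}(A,m)\ge s$, and descend from the root of a hierarchy towards the majority of the mass. Weight at least $s$ must be cut before this majority is broken. All points that follow the descent long enough pay for the same first $s$ units of weight. The next definition expresses this by convex constraints. The variable $y$ describes those units, and $\varphi$ describes the points that follow.

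**Definition 3.1.** Let $A$ be a piece, $m$ a mass on $A$, and $s>0$. For a vector $x$, the system $\Sigma(A,m,s)$ has variables $\varphi\in[0,1]^{V(A)}$ and $y\in[0,1]^A$, and the constraints
$$
\begin{aligned}
\varphi(u)-\varphi(v)&\le y_e && \text{for all } e\in A,\ u,v\in e, &&(1)\\
\sum_{e\in A}\kappa(e)\,y_e&=s, && &&(2)\\
\sum_{e\in A}m(e)\min_{u\in e}\varphi(u)&\ge \tfrac12\,m(A), && &&(3)\\
\sum_{e\in A}\kappa(e)\min\{y_e,\,x_{u,e}\}&\ge s\,\varphi(u) && \text{for all } u\in V(A). &&(4)
\end{aligned}
$$
The triple $(A,m,s)$ is *admissible* if $s$ is a power of two and $\frac1{16}\le s\le\operatorname{sep}(A,m)$.

**Lemma 3.2.** If $(A,m,s)$ is admissible and $T$ is a hierarchy, then $\Sigma(A,m,s)$ is feasible for $x=x^T$.

*Proof.* Call a cluster *heavy* if the hyperedges of $A$ contained in it have mass greater than $m(A)/2$. The root is heavy, and two disjoint clusters cannot both be heavy. The heavy clusters therefore form a path
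$$V=C_0\supset C_1\supset\dots\supset C_\ell .$$
Let $B_i=\{e\in A:\operatorname{lca}(e)=C_i\}$ and $B=B_0\cup\dots\cup B_\ell$.

Every hyperedge of $A\setminus B$ lies inside a maximal cluster that is not heavy. These clusters are disjoint, so every component of $A\setminus B$ lies inside one of them. Thus $B$ is $\frac12$-balanced, and $\kappa(B)\ge s$.

Let $j$ be the first index with $\kappa(B_0\cup\dots\cup B_j)\ge s$. Put $y=1$ on $B_0\cup\dots\cup B_{j-1}$. On $B_j$, give $y$ the constant value in $(0,1]$ for which (2) holds. Put $y=0$ elsewhere, and let $\varphi$ be the indicator function of $C_j\cap V(A)$.

A hyperedge of $A$ with points both inside and outside $C_j$ belongs to some $B_i$ with $i<j$, which gives (1). Constraint (3) holds because $C_j$ is heavy. If $u\in C_j$, then $x^T_{u,e}=1$ throughout the support of $y$, so the left side of (4) equals $s$. If $u\notin C_j$, the right side of (4) is zero. ∎

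Our relaxation is
$$\mathcal P=\bigl\{x\in[0,1]^{V\times E}:\ \Sigma(A,m,s)\text{ is feasible for every admissible }(A,m,s)\bigr\}.\tag{LP-depth}$$
It contains $x^T$ for every hierarchy $T$. We do not know how to test membership in $\mathcal P$, but it will suffice to test one triple at a time.

**Lemma 3.3.** The set $\mathcal P$ is a polytope defined by inequalities of polynomial encoding length. Given an admissible triple and a rational $x$, one can find in polynomial time either a solution of $\Sigma(A,m,s)$ or one of these inequalities that $x$ violates.

*Proof.* Replace each minimum in (3) and (4) by a new variable bounded above by its arguments. The system becomes $M\xi\le p+Qx$, where $M,p,Q$ have polynomial encoding length and do not depend on $x$. By Farkas' lemma, it is feasible exactly when $\lambda^\top(p+Qx)\ge0$ for every vertex $\lambda$ of
$$\{\lambda\ge0:\ \lambda^\top M=0,\ \mathbf 1^\top\lambda=1\}.$$
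These vertices have polynomial encoding length, and there are finitely many admissible triples. Linear programming finds either $\xi$ or a vertex whose inequality is violated. ∎

## 4 Rounding an LP relaxation

Fix $x\in[0,1]^{V\times E}$. We first round a single system by thresholding $\varphi$.

**Lemma 4.1.** From a solution of $\Sigma(A,m,s)$ one can compute a set $F\subseteq A$, a function $z:E\to\frac sN\mathbb Z_{\ge0}$ supported on $A$, and a division of the components of $A\setminus F$ into *upper* and *lower* ones, such that:

1. $\kappa(F)\le 8s$ and $s\le z(E)\le2s$;
2. the lower components have total mass at most $\frac23m(A)$;
3. every point $u$ of an upper component satisfies
$$\sum_{e\in E}\min\{z(e),\ \kappa(e)x_{u,e}\}\ \ge\ \frac s8.\tag{5}$$

*Proof.* For $\theta\in[\frac18,\frac14]$, let
$$F_\theta=\Bigl\{e\in A:\ \min_{u\in e}\varphi(u)\le\theta<\max_{u\in e}\varphi(u)\Bigr\}.$$
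By (1), a uniformly random $\theta$ puts $e$ in $F_\theta$ with probability at most $8y_e$. By (2), some $\theta$ has $\kappa(F_\theta)\le8s$. There are at most $n+1$ distinct sets to try, and we take such a set as $F$.

In each component of $A\setminus F$, either all points have $\varphi>\theta$ or all have $\varphi\le\theta$. Call the component upper in the first case and lower in the second.

Let $a$ be the total mass of the hyperedges on which $\min\varphi>\frac14$. All of them lie in upper components. By (3),
$$\tfrac12m(A)\le a+\tfrac14\bigl(m(A)-a\bigr).$$
Hence $a\ge m(A)/3$, which proves the second property.

For $e\in A$, let $z(e)$ be $\kappa(e)y_e$ rounded up to a multiple of $s/N$. Then $s\le z(E)\le2s$ by (2). Finally, (5) follows from (4), since $\varphi(u)>\frac18$ in an upper component. ∎

Algorithm 1 is a deletion process in which a component may carry a *label* $(z,s)$. We call $s$ its *level*. Initially no component is labelled. If a system that the algorithm tries to solve is infeasible, it stops and returns the inequality from Lemma 3.3.

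> **Algorithm 1: rounding a vector $x$.**
>
> While hyperedges remain, choose a component $A$ and perform the first step that applies.
>
> **Open.** If $A$ has no label, solve $\Sigma(A,\mathbf 1,\frac1{16})$ and obtain $z$ from Lemma 4.1. Give $A$ the label $(z,\frac1{16})$.
>
> **Close.** If $A$ has label $(z,s)$ and $z(A)\le s/16$, remove the label.
>
> In the remaining cases, $A$ has a label $(z,s)$ with $z(A)>s/16$. Let $m$ be the restriction of $\frac Ns z$ to $A$, and let $F$ be the output of the separator routine on $(A,m)$.
>
> **Split.** If $\kappa(F)\le2\alpha s$, delete $F$. The components of $A\setminus F$ inherit the label $(z,s)$.
>
> **Promote.** Otherwise solve $\Sigma(A,m,2s)$ and obtain $F'$ and $z'$ from Lemma 4.1. Delete $F'$. The lower components inherit $(z,s)$, and the upper components receive $(z',2s)$.
>
> At the end, return the hierarchy of Lemma 2.3(1).

Let $q$ be the least integer with $\beta^q\le\frac1{32}$. This is an absolute constant.

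**Theorem 4.2.** Algorithm 1 runs in polynomial time, apart from polynomially many calls to the separator routine. It returns either an inequality valid for $\mathcal P$ and violated by $x$, or a hierarchy $T$ with
$$D_T(u)\le 512\,q\,\alpha\; d_x(u)\qquad\text{for every }u\in V.$$

*Proof.* We first check that every triple used is admissible. In an Open step this holds because $\operatorname{sep}\ge1$. In a Promote step, $m$ is a mass by Lemma 4.1, and
$$\alpha\operatorname{sep}(A,m)\ge\kappa(F)>2\alpha s .$$
Thus every returned inequality is valid, and no level exceeds $\kappa(E)$.

In an Open step, the set supplied by Lemma 4.1 has weight at most $\frac12$, so it is empty. The only component is then $A$, which has too much mass to be lower. It follows by induction that the following invariant holds throughout.

> If a component has label $(z,s)$, then each of its points satisfies (5) for this $z$ and $s$.

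Fix a point $u$ and follow the component containing it. A *phase* of $u$ starts when this component is opened. It ends when the component is closed, or when $u$ no longer belongs to any remaining hyperedge. Points that belong to no hyperedge at the start pay nothing.

Consider one phase. Let $A_0$ be the component at its start, and let $A_1$ be the component at its end, with $A_1=\emptyset$ if there is none. Let $(z,s)$ be the last label carried by a component containing $u$ during the phase.

*The payment.* When the component of $u$ reaches a level $s'$ with label $(z',s')$, its $z'$-measure is at most $2s'$. Each Split or Promote step that leaves it at this level multiplies its measure by at most $\beta$. For Promote, this uses Lemma 4.1(2) and $\beta\ge\frac23$. Such steps are taken only while the measure exceeds $s'/16$.

The component therefore undergoes at most $q$ Split and Promote steps at level $s'$, including a possible last step that raises its level. Each costs $u$ at most $\max\{2\alpha s',16s'\}\le16\alpha s'$. The levels of the phase are distinct powers of two not exceeding $s$. Hence
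$$\text{payment of }u\text{ in the phase}\ \le\ 32\,q\,\alpha\,s.\tag{6}$$

*The charge.* The function $z$ was created in this phase, so it is supported on $A_0$. At the end of the phase, $z(A_1)\le s/16$. The invariant gives
$$\sum_{e\in A_0\setminus A_1}\kappa(e)x_{u,e}\ \ge\ \sum_{e\in E}\min\{z(e),\kappa(e)x_{u,e}\}-z(A_1)\ \ge\ \frac s{16}.\tag{7}$$

The next phase of $u$, if any, starts with $A_1$. The sets $A_0\setminus A_1$ of its different phases are therefore disjoint. Summing (6) and (7) over the phases shows that $u$ pays at most $512q\alpha\,d_x(u)$. Lemma 2.3(1) turns this into the bound on $D_T(u)$.

By (7), each phase of $u$ removes a hyperedge from its component, so $u$ has at most $N$ phases. Each phase has $O(1+\log\kappa(E))$ steps. Every step of the algorithm belongs to a phase of some point, so the total number of steps is polynomial. ∎

**Corollary 4.3.** There is an absolute constant $c$ with the following property. For every probability distribution on the hierarchies of an instance, some hierarchy $T$ satisfies
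$$D_T(u)\le c\cdot\mathbb E_{T'}\,D_{T'}(u)\qquad\text{for every }u\in V.$$
Consequently, with $\mu$ ranging over the probability distributions on $V$,
$$\min_T\max_u D_T(u)\ \le\ c\cdot\max_\mu\min_T\sum_u\mu(u)D_T(u).$$

*Proof.* The vector $x=\mathbb E\,x^{T'}$ lies in $\mathcal P$ by Lemmas 3.2 and 3.3. Run Algorithm 1 on $x$ with an exact separator routine, so that $\alpha=1$. It cannot return a violated inequality, so it returns the required hierarchy. The second statement follows from the minimax theorem. ∎

Thus the optimal maximum depth is, up to a constant, the optimal Dasgupta cost under the worst weighting of the points.

We can now prove the main theorem. Call a polyhedron *tractable* if it is defined by inequalities of polynomial encoding length and has a polynomial-time separation oracle.

**Theorem 4.4.** Let $\mathcal B\subseteq\mathbb R^V$ be a tractable polyhedron. In polynomial time, with polynomially many calls to an $\alpha$-separator routine, one can do one of the following:

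1. conclude correctly that no hierarchy $T^*$ has $D_{T^*}\in\mathcal B$;
2. find a vector $b\in\mathcal B$ and a hierarchy $T$ with $D_T(u)\le512q\alpha\,b(u)$ for every $u\in V$.

*Proof.* Let $\mathcal Q=\{x\in\mathcal P:d_x\in\mathcal B\}$. By Lemma 3.3, this polytope is defined by inequalities of polynomial encoding length. For such a polytope, the ellipsoid method decides emptiness in polynomial time from a separation oracle [16, Theorem 6.4.1].

We answer a query $x$ as follows. First test whether $x\in[0,1]^{V\times E}$ and $d_x\in\mathcal B$, and return a violated inequality if either test fails. Otherwise run Algorithm 1. If it returns an inequality, pass that inequality to the ellipsoid method. If it returns a hierarchy, stop and output it with $b=d_x$.

If we never stop in this way, every query has been separated from $\mathcal Q$ by a valid inequality, and the ellipsoid method correctly concludes that $\mathcal Q$ is empty. By Lemma 3.2, no hierarchy then has its depth vector in $\mathcal B$. ∎

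## 5 Generalized Cost Functions

Taking $\mathcal B=\{b:b\le b_0\}$ in Theorem 4.4 gives the guarantee for individual budgets.

**Corollary 5.1.** Given rational budgets $b_0(u)$ that are met by the depths of some hierarchy, one can find a hierarchy $T$ with $D_T(u)\le O(\alpha)\,b_0(u)$ for every $u$. For a pairwise similarity function, the factor $O(\sqrt{\log n})$ is achieved in polynomial time.

We next show that one hierarchy serves all symmetric objectives. A norm on $\mathbb R^V$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For a nonnegative vector $b$, let $\operatorname{Top}_k(b)$ be the sum of its $k$ largest entries.

**Lemma 5.2.** Given hierarchies $T_1,\dots,T_r$, one can construct in polynomial time a hierarchy $T$ such that, for all $i$ and $k$, the $i$-th smallest entry of $D_T$ is at most four times the $i$-th smallest entry of $D_{T_k}$.

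*Proof.* We run a deletion process in rounds $j=0,1,\dots,\lceil\log_2\kappa(E)\rceil$. In round $j$, choose from the list a hierarchy $S$ with the largest number of points of depth at most $2^j$. Call a cluster $C$ of $S$ *affordable* if the hyperedges whose lca in $S$ contains $C$ have total weight at most $2^j$. Ancestors of affordable clusters are affordable.

Go through the affordable clusters from the top down. At a cluster $C$, delete one at a time the remaining hyperedges with lca $C$. By Lemma 2.3(2), only points of $C$ pay for these deletions. Every point therefore pays at most $2^j$ in this round.

If $D_S(u)\le2^j$, then all clusters containing $u$ are affordable. After the round, $u$ belongs to no remaining hyperedge and pays nothing further. Its total payment is less than $2^{j+1}$. In the last round this applies to every point, so the process ends. Let $T$ be the resulting hierarchy.

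Let $d$ be the $i$-th smallest entry of $D_{T_k}$. If $d=0$, at least $i$ points belong to no hyperedge, and they have depth zero in $T$. Otherwise choose $j\ge0$ with $2^{j-1}<d\le2^j$. By the choice of $S$ in round $j$, at least $i$ points have depth less than $2^{j+1}<4d$ in $T$. ∎

**Theorem 5.3.** In polynomial time, with polynomially many calls to an $\alpha$-separator routine, one can construct a hierarchy $T$ such that
$$\|D_T\|\le O(\alpha)\,\min_{T^*}\|D_{T^*}\|$$
for every symmetric norm simultaneously.

*Proof.* Fix $k\in\{1,\dots,n\}$. For an integer $\lambda$, the polyhedron
$$\mathcal B_{k,\lambda}=\Bigl\{b:\ \sum_{u\in U}b(u)\le\lambda\ \text{ for all }U\subseteq V\text{ with }|U|=k\Bigr\}$$
is tractable, since separation amounts to sorting. Theorem 4.4 gives its first outcome for $\lambda=-1$ and its second for $\lambda=n\kappa(E)$. Binary search finds an integer $\lambda$ with the second outcome at $\lambda$ and the first at $\lambda-1$.

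Depths are integers, so $\lambda\le\operatorname{Top}_k(D_{T^*})$ for every $T^*$. We have thus found a hierarchy $T_k$ that is $512q\alpha$-approximate for $\operatorname{Top}_k$.

Apply Lemma 5.2 to $T_1,\dots,T_n$. The result $T$ satisfies
$$\operatorname{Top}_k(D_T)\le2048q\alpha\operatorname{Top}_k(D_{T^*})\qquad\text{for all }k\text{ and }T^*.$$
If nonnegative vectors satisfy $\operatorname{Top}_k(a)\le\operatorname{Top}_k(b)$ for all $k$, then $\|a\|\le\|b\|$ for every symmetric norm. This is Ky Fan's dominance principle [2, Chapter IV], and it completes the proof. ∎

**Corollary 5.4.** For every pairwise similarity function, one can find in polynomial time a hierarchy that is $O(\sqrt{\log n})$-approximate for Dasgupta's cost, for the maximum depth, and for all other symmetric norms of the depths. The factor is constant if the similarity graph excludes a fixed minor, and in particular if it is a tree.

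*Proof.* Combine Theorem 5.3 with Lemma 2.5(1) and (2). The incidence graph is a subdivision of the similarity graph, so it has no $K_h$ minor if the similarity graph has none and $h\ge4$. ∎

## 6 Treedepth

An *elimination forest* of a graph $G$ is a rooted forest on $V(G)$ in which, of any two vertices adjacent in $G$, one is an ancestor of the other. Given positive integer vertex weights, its *height* is the largest weight of a path from a root to a leaf. The *weighted treedepth* of $G$ is the least height of an elimination forest. With unit weights it is the treedepth $\operatorname{td}(G)$.

We associate an instance with $G$. It has one point for each edge of $G$, and two private points for each vertex. The hyperedge $e_v$ consists of the private points of $v$ and the edges incident to $v$, and has the weight of $v$. The intersection graph of this instance is $G$.

**Lemma 6.1.** The weighted treedepth of $G$ equals $\min_T\max_uD_T(u)$ for the associated instance. From a hierarchy $T$, an elimination forest of height at most $\max_uD_T(u)$ can be computed in polynomial time.

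*Proof.* Given $T$, delete the hyperedges one at a time as in Lemma 2.3(2). In each component of $G$, make the first deleted vertex a root, and continue recursively in the components that its deletion leaves. This gives an elimination forest. A private point of $v$ pays exactly for $v$ and its ancestors, so the height is at most $\max_uD_T(u)$.

Conversely, take an elimination forest and delete the hyperedges one at a time, ancestors first. When $e_v$ is deleted, its component consists of hyperedges of vertices in the subtree of $v$. A point belongs to the hyperedges of one vertex or of two adjacent vertices. Let $w$ be the lower of these in the forest. The point pays only for $w$ and its ancestors, so it pays at most the height. Now apply Lemma 2.3(1). ∎

**Theorem 6.2.** Let $G$ be a vertex-weighted graph with $n$ vertices and treewidth $k$. One can compute an elimination forest whose height is within the following factor of the optimum.

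1. $O(\sqrt{\log n})$, in polynomial time.
2. $O_h(1)$, in polynomial time, if $G$ has no $K_h$ minor.
3. An absolute constant, in $2^{O(k)}$ times polynomial time.
4. $O(\sqrt{\log(k+2)})$, in polynomial time, if all weights are one.

*Proof.* Apply Theorem 5.3 to the associated instance, using the corresponding routine of Lemma 2.5 with host graph $G$. Then apply Lemma 6.1. ∎

A graph of treedepth $d$ has treewidth less than $d$. We therefore obtain an elimination forest of height $O(d\sqrt{\log(d+1)})$ in polynomial time, and one of height $O(d)$ in time $2^{O(d)}n^{O(1)}$.

## 7 Discussion

The top-down heuristic that works for Dasgupta's cost does not give these guarantees, even with exact cuts on a tree. Take a path $c_1,\dots,c_k$ whose edges have similarity $1/k$. Attach to $c_i$ a set of $N_i=(10k)^i$ leaves, each with similarity $1/N_i$. Cutting the path first gives every point depth at most $2$.

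Now suppose that each cluster $C$ is split by a cut minimizing $\kappa(S,C\setminus S)/\min\{|S|,|C\setminus S|\}$. Let $i\ge2$ be the largest index for which $c_i$ still has leaves. Removing one of them has ratio $1/N_i$. There are at most $3N_{i-1}$ other vertices, so any cut that separates one of those from $c_i$ has a larger ratio. The heuristic thus removes the leaves of $c_k,\dots,c_2$ before it cuts the path. The point $c_1$ gets depth at least $k-1=\Omega(\log n/\log\log n)$.

Algorithm 1 avoids this by balancing a measure supplied by the relaxation instead of the number of points. Its remaining loss comes from the separator routine. Improving the factor in Corollary 5.4 would improve the best known ratio for Dasgupta's cost, and a constant factor would refute the Small Set Expansion hypothesis unless NP has randomized polynomial-time algorithms [6, 21].

We have not optimized the constants, and the ellipsoid method makes the algorithm impractical as stated. The argument also does not cover cutwidth or pathwidth. In a linear layout, two points can each be crossed by many edges without sharing any, so Lemma 3.2 has no direct analogue there.

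## References

[1] N. Bansal, D. Katzelnick, R. Schwartz. On approximating cutwidth and pathwidth. FOCS 2024.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. STOC 1994.

[4] H. Bodlaender, J. Gilbert, H. Hafsteinsson, T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *J. Algorithms* 18, 1995.

[5] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[6] M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA 2017.

[7] F. Cicalese, B. Keszegh, B. Lidický, D. Pálvölgyi, T. Valla. On the tree search problem with non-uniform costs. *Theoret. Comput. Sci.* 647, 2016.

[8] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. *J. ACM* 66, 2019.

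[9] W. Czerwiński, W. Nadara, M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. *SIAM J. Discrete Math.* 35, 2021.

[10] S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.

[11] D. Dereniowski. Edge ranking of weighted trees. *Discrete Appl. Math.* 154, 2006.

[12] D. Dereniowski, A. Kosowski, P. Uznański, M. Zou. Approximation strategies for generalized binary search in weighted trees. ICALP 2017.

[13] U. Feige, M. Hajiaghayi, J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38, 2008.

[14] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 2006.

[15] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. FSTTCS 2008.

[16] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

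[17] S. Høgemo, B. Bergougnoux, U. Brandes, C. Paul, J. A. Telle. On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. FCT 2021.

[18] K. Kawarabayashi, B. Rossman. A polynomial excluded-minor approximation of treedepth. SODA 2018.

[19] F. Reidl, P. Rossmanith, F. Sánchez Villaamil, S. Sikdar. A faster parameterized algorithm for treedepth. ICALP 2014.

[20] N. Robertson, P. Seymour. Graph minors X and XIII. *J. Combin. Theory Ser. B* 52, 1991, and 63, 1995.

[21] A. Roy, S. Pokutta. Hierarchical clustering via spreading metrics. arXiv:1610.09269, 2016.

[22] M. Szyfelbein, D. Dereniowski. Hierarchical $\mathcal F$-clustering: approximation and hardness of clustering into trees and bounded diameter graphs. arXiv:2607.13217, 2026.

## A Separator routines

We derive Lemma 2.5 from the following results by standard reductions. A *vertex cut* of a graph is a partition $(L,S,R)$ of its vertices with no edge between $L$ and $R$.

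**Theorem A.1** (Feige, Hajiaghayi and Lee [13]). The following can be done in randomized polynomial time on a graph with $p$ vertices.

(a) Given vertex weights $\kappa$ and vertex masses $m$, find a vertex cut that minimizes
$$\frac{\kappa(S)}{m(L\cup S)\,m(R\cup S)}$$
up to a factor $\rho=O(\sqrt{\log p})$. If the graph has no $K_h$ minor, one can take $\rho=O_h(1)$.

(b) If deleting some $t$ vertices leaves components with at most $2p/3$ vertices each, find $O(t\sqrt{\log(t+1)})$ vertices whose deletion leaves components with at most $\beta_0p$ vertices each. Here $\beta_0<1$ is an absolute constant.

(c) If the treewidth is $k$, find a tree decomposition of width $O(k\sqrt{\log(k+2)})$.

We also use an elementary grouping fact. Nonnegative numbers with sum at most $M$, none larger than $2M/3$, can be divided into two groups with sum at most $2M/3$ each. If some number is at least $M/3$, take it as the first group. Otherwise add numbers to the first group until its sum reaches $M/3$ or none remain.

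*Proof of Lemma 2.5.* Let $M=m(A)$ and $\sigma=\operatorname{sep}(A,m)$. We work in the subgraph of the host graph induced by $A$, or by $A\cup V(A)$ in the case of the incidence graph. Vertices that represent points receive mass zero and weight greater than $\alpha\kappa(E)$. A set of weight at most $\alpha\sigma$ then consists of hyperedges only.

*Parts 1 and 2.* Start with $X$ equal to the whole vertex set. While $m(X)>3M/4$, apply Theorem A.1(a) to the graph induced by $X$. Name the sides of the returned cut so that $m(L)\le m(R)$, add $S$ to the output, and replace $X$ by $R$.

An optimal $\frac12$-balanced set leaves components in $X$ of mass at most $M/2\le\frac23m(X)$. By the grouping fact, it gives a vertex cut of ratio at most $9\sigma/m(X)^2$. The returned cut therefore satisfies
$$\kappa(S)\le 9\rho\sigma\,\frac{m(L\cup S)}{m(X)}\le12\rho\sigma\,\frac{m(L\cup S)}{M}.$$
The sets $L\cup S$ from different iterations are disjoint and nonempty, so the loop ends and the output has weight at most $12\rho\sigma$. It is $\frac34$-balanced, because each discarded side $L$ has mass at most $M/2$.

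*Part 3.* A tree decomposition of width $O(k)$ can be computed in $2^{O(k)}$ times polynomial time [20]. Dynamic programming over it finds a vertex cut of minimum weight subject to $m(L),m(R)\le2M/3$. A state records the assignment of the current bag to $L,S,R$ and the masses assigned so far to $L$ and $R$. There are $2^{O(k)}(M+1)^2$ states per bag, and $M\le2N$. By the grouping fact, the minimum is at most $\sigma$.

*Part 4.* In the intersection graph of $A$, attach $\Lambda N\,m(e)$ new leaves to each vertex $e$, where $\Lambda$ is a large absolute constant. The new graph has $p\le(1+1/\Lambda)\Lambda NM$ vertices. A $\frac12$-balanced set leaves components with at most $2p/3$ vertices.

Apply Theorem A.1(b), and replace every new leaf in its output by its neighbor. The resulting set has size $O(\sigma\sqrt{\log(\sigma+1)})$. It is $\beta_0(1+1/\Lambda)$-balanced, and this constant is below one when $\Lambda$ is large. Some bag of an optimal tree decomposition is $\frac12$-balanced, so $\sigma\le k+1$. Finally, Theorem A.1(c) lets us compute a valid value $\alpha=O(\sqrt{\log(k+2)})$ for use in Algorithm 1. ∎
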